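# A note on robust testing without integrals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tests that identify one of $k$ nominal densities under the largest possible total variation distortion need integrals of those densities. Maximum likelihood needs only their values at the observations. We determine what is lost by giving up the integrals. If the distortion is at most $\eta$ and the nominal densities are $\Delta$ apart, then values alone permit a density-free exponential error bound if and only if $\Delta>\eta+\sqrt{\eta(1-\eta)}$. With integrals the condition is $\Delta>2\eta$. We give a simple test with the best possible error exponent. If injective one-way functions exist, the same threshold and exponent are optimal among all polynomial-time tests, even those that are handed programs for the densities.

KEY WORDS AND PHRASES: robust testing, total variation, error exponents, computational lower bounds

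## 1 Results

Write $V(f,g)=\frac12\int|f-g|$ for the total variation distance. Fix $0<\eta<1/2$, $0<\Delta<1$ and $k\ge2$, and let $f^{(1)},\dots,f^{(k)}$ be densities on $\mathbb R^d$ with

$$V(f^{(i)},f^{(j)})\ge\Delta\quad\text{for all } i\ne j.\tag{1}$$

An i.i.d. sample $X_1,\dots,X_n$ is drawn from a density $f$ in one of the classes

$$H_j=\{f: V(f,f^{(j)})\le\eta\},\qquad j=1,\dots,k,$$

and we must name the class. An error bound is *density-free* if it depends only on $n,k,\eta,\Delta$.

Maximum likelihood can fail for every $\eta>0$. For $k=2$, Huber [12] obtained a minimax test by truncating the likelihood ratio at levels that solve integral equations. Its sample complexity is studied in [15]. Devroye, Györfi and Lugosi [9] pointed out that these levels are hard to find in several dimensions. They proposed a minimum distance test with the density-free bound $2k(k-1)^2e^{-n(\Delta-2\eta)^2/2}$, valid whenever $\Delta>2\eta$. But their test also needs integrals, namely the nominal probabilities of the sets $\{f^{(i)}>f^{(j)}\}$.

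Some robust tests need no integrals. Baraud and Birgé [2] and Suresh [14] sum a bounded function of the likelihood ratio and prove robustness in Hellinger distance. In our model this allows $\eta$ to be a small multiple of $\Delta^2$. On the negative side, Aamand et al. [1] show by example that efficient density selection requires sampling the candidates as well as evaluating them.

We ask exactly how much of the robustness in [9] is due to the integrals. Call a test *integration-free* if it learns about the nominal densities only through their values at the observations and at no more than $q$ further points, chosen sequentially. It sees the sample, may randomize, and may depend on $n,k,\eta,\Delta$. The budget $q$ is arbitrary, but does not depend on the densities. We show that for such tests the threshold $2\eta$ becomes

$$\varphi(\eta)=\eta+\sqrt{\eta(1-\eta)}.$$

For example, a distortion of $0.01$ calls for a separation of about $0.11$ instead of $0.02$.

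The constants of our test come from a four-point example. For $\Delta<p\le1$ put

$$t=1-\frac\Delta p,\qquad a=a(p)=2\Delta-\frac{\Delta(1-\Delta)}{p-\Delta},\qquad b=\frac{1-p}{t},\qquad c=pt=p-\Delta .$$

Direct calculation gives

$$a+b+c=1,\qquad bc=p(1-p),\qquad 2\Delta=(2p-1)+a+b-c.\tag{2}$$

When $a\ge\eta$, the probability vectors $(a,b,c,0)$ and $(0,1-p,p,0)$ are at distance $\Delta$, with likelihood ratios $0,t,1/t$ on the first three points. A distortion of the first vector and its mirror image are

$$P=(a-\eta,\,b,\,c,\,\eta),\qquad P^*=(\eta,\,c,\,b,\,a-\eta).$$

Suppose that $\Delta>\varphi(\eta)$, and choose $p$ to maximize the Hellinger affinity of $P$ and $P^*$:

$$A=\max_{p:\ a(p)\ge\eta}\left\{2\sqrt{p(1-p)}+2\sqrt{\eta(a(p)-\eta)}\right\}.\tag{3}$$

The domain is an interval $[p_0,1]$ with $1/2<p_0<1$. The objective is strictly concave and has infinite slopes at both ends, so the maximizer is unique and interior. At this $p$, set

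$$w=\sqrt{\frac{\eta}{a-\eta}},\qquad z=\sqrt{\frac cb},\qquad \lambda=\frac{z-w}{t}.$$

These numbers depend only on $\eta$ and $\Delta$. With the convention $0/0=1$, say that $j$ *beats* $i$ if

$$\prod_{\ell=1}^n\min\left(1,\ w+\lambda\frac{f^{(j)}(X_\ell)}{f^{(i)}(X_\ell)}\right)>\prod_{\ell=1}^n\min\left(1,\ w+\lambda\frac{f^{(i)}(X_\ell)}{f^{(j)}(X_\ell)}\right).$$

The test accepts $H_j$ if $j$ beats every other index, and decides arbitrarily if there is no such $j$. The values $w=0$, $\lambda=1$ would give maximum likelihood.

**Theorem 1** *If $\epsilon=\Delta-\varphi(\eta)>0$, then for all nominal densities satisfying (1) and all $f\in\bigcup_jH_j$,*

$$\mathbb P\{\text{error}\}\le(k-1)A^n\le(k-1)e^{-n\epsilon^2/2}.$$

**Proof.** We first show that $w<z<1$. Setting the derivative in (3) to zero gives

$$\frac wz=\frac{(2p-1)(p-\Delta)}{\Delta(1-\Delta)}=1-\frac{c(b-c)}{\Delta(1-\Delta)}.\tag{4}$$

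If $b\le c$, then $w\ge z\ge1$, and hence $a\le2\eta$. By (2),

$$2p-1=\sqrt{a(2-a)+(c-b)^2}\le2\sqrt{\eta(1-\eta)}+c-b .$$

The last identity in (2) then gives $\Delta\le\varphi(\eta)$, a contradiction. Thus $b>c$, and (4) yields $w<z<1$ and $\lambda>0$.

Next consider the concave function $g(R)=R/(wR+\lambda)$, $R\ge0$. Since $z^2=t^2p/(1-p)$,

$$g(1/t)=\frac1z,\qquad \beta:=g'(1/t)=\frac{\lambda t^2}{z^2}=\lambda\,\frac{1-p}{p}\in(0,\lambda).$$

Put $y=w(1-t)$. The tangent to $g$ at $1/t$ takes the value $(zt+y)/z^2$ at $R=1$, while $w+\lambda=(z-y)/t$. These numbers agree if $y(t+z^2)=z(z^2-t^2)$. This identity follows from

$$y=\frac{zt(2p-1)}{1-\Delta},\qquad t+z^2=\frac{t(1-\Delta)}{1-p},\qquad z^2-t^2=\frac{t^2(2p-1)}{1-p},$$

the first of which is (4). Therefore

$$g(R)\le w+\lambda+\beta(R-1).$$

Taking $R=1$ shows that $w+\lambda\ge1$.

Define

$$W(R)=\frac{\min(1,w+\lambda R)}{\min(1,w+\lambda/R)}\in[w,1/w],\qquad 0\le R\le\infty .$$

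It equals $\min(1,w+\lambda R)$ for $R\le1$ and $\max(1,g(R))$ for $R\ge1$. Consequently

$$W(R)\le w+\beta R+(\lambda-\beta)\min(R,1),\tag{5}$$

and at $R=0,t,1/t$ both sides equal $w,z,1/z$, respectively.

Let $f\in H_j$, $i\ne j$ and $R=f^{(i)}/f^{(j)}$. Then $\int Rf^{(j)}\le1$ and $\int\min(R,1)f^{(j)}\le1-\Delta$. Both are equalities for the law with masses $a,b,c$ at $0,t,1/t$. So (5) gives

$$\int W(R)f^{(j)}\le aw+bz+c/z .$$

Replacing $f^{(j)}$ by $f$ adds at most $\eta(1/w-w)$, whence

$$\int W(R)f\le(a-\eta)w+\eta/w+bz+c/z=A.$$

The index $j$ fails to beat $i$ only if $\prod_\ell W(R(X_\ell))\ge1$. Markov's inequality and the union bound prove the first claim.

It remains to show that $A\le\sqrt{1-\epsilon^2}$. Define angles in $[0,\pi/2]$ by

$$A=\cos\alpha,\qquad\eta=\sin^2\theta,\qquad a-\eta=\sin^2\theta',\qquad2p-1=\sin\omega .$$

The usual inequality between total variation and affinity gives

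$$a-2\eta+b-c\le V(P,P^*)\le\sin\alpha.\tag{6}$$

The Cauchy–Schwarz inequality on the last three coordinates of $P$ and $P^*$ gives $\cos\alpha\le\cos(\theta'-\theta)$, so $\theta'\le\theta+\alpha$. If $2\theta+\alpha\le\pi/2$, then by (3),

$$\cos\omega=\cos\alpha-2\sin\theta\sin\theta'\ge\cos\alpha-2\sin\theta\sin(\theta+\alpha)=\cos(2\theta+\alpha),$$

and hence $\sin\omega\le\sin2\theta+\sin\alpha$. If $2\theta+\alpha>\pi/2$, this last inequality holds because its right side is at least one. Combining it with (2) and (6),

$$2\Delta\le\sin2\theta+2\eta+2\sin\alpha=2\varphi(\eta)+2\sin\alpha .$$

Thus $\sin\alpha\ge\epsilon$. □

Neither the threshold nor the exponent can be improved. Put $B_n=1/2$ if $\Delta\le\varphi(\eta)$. Otherwise let $B_n$ be the Bayes error, with equal priors, for deciding between $P$ and $P^*$ from $n$ observations. Chernoff's theorem [5] says that

$$\lim_{n\to\infty}B_n^{1/n}=\min_{0\le s\le1}\sum_\tau P(\tau)^sP^*(\tau)^{1-s}.$$

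By convexity and symmetry the minimum is attained at $s=1/2$, so this limit is $A$.

**Theorem 2** *For every $n$ and $q$, every integration-free test has $\sup\mathbb P\{\text{error}\}\ge B_n$. The supremum is over nominal densities satisfying (1) and over $f\in\bigcup_jH_j$.*

A statistician usually has a formula for each density, and might learn more by inspecting it. To model this, let the densities be histograms, described by Boolean circuits that map the index of a bin to its exact height. The test receives these circuits and the sample. An *injective one-way function* is a polynomial-time computable injection that polynomial-size circuits invert, on a random input, with negligible probability. Here "negligible" means eventually smaller than every inverse polynomial in the input length.

**Theorem 3** *Assume that injective one-way functions exist, and let $n=n(m)$ be polynomially bounded. There is a polynomial $s$ with the following property. For every sequence of tests computed by randomized circuits of size polynomial in $m$, there are nominal densities satisfying (1), described by circuits of size at most $s(m)$, and $f\in\bigcup_jH_j$, such that*

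$$\mathbb P\{\text{error}\}\ge B_n-o(1)\qquad(m\to\infty).$$

Taking $n$ constant shows that no polynomial-time test has a density-free bound below $B_n$.

**Proof of Theorems 2 and 3.** We may take $k=2$ and $d=1$. Further densities can be placed on disjoint supports, and further coordinates can be uniform. If $\Delta<\varphi(\eta)$, decrease $\eta$ until equality holds, which only shrinks the hypotheses. If $\Delta=\varphi(\eta)$, take $p=1/2+\sqrt{\eta(1-\eta)}$. Then

$$a=2\eta,\qquad b=c=1/2-\eta,\qquad P=P^*.\tag{7}$$

In all cases, therefore, $B_n$ is the Bayes error for $P$ against $P^*$.

*The densities.* Let $M$ be a large power of two, $N=M^2$ and $t'=\lfloor tM\rfloor/M$. Define the integers

$$N_2=M\lfloor bM\rfloor,\qquad N_3=M\lfloor pM\rfloor-M,$$

$$N_1=N-N_2-t'N_3,\qquad N_4=N-t'N_2-N_3 .$$

We have $N_1\ge aN$ and $N_4\ge M$, so all four are at least $M$ when $M$ is large. Their sum $S$ is at most $2N$.

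Divide $[0,S)$ into $S$ unit *slots*, and each slot into $2^m$ equal bins. In slot $i$ choose one *occupied* bin $x_i\in\{0,1\}^m$, uniformly and independently. Let $J$ be uniform on $\{1,2\}$. Give the slots types $\tau_i\in\{1,2,3,4\}$ in uniformly random order, with $N_\tau$ slots of type $\tau$ if $J=1$, and $N_{5-\tau}$ if $J=2$. The nominal densities vanish outside the occupied bins. On an occupied bin they are constant, with these masses:

| type | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $f^{(1)}$ | $1/N$ | $1/N$ | $t'/N$ | $0$ |
| $f^{(2)}$ | $0$ | $t'/N$ | $1/N$ | $1/N$ |

For either value of $J$, both integrate to one, and

$$V(f^{(1)},f^{(2)})=1-t'(N_2+N_3)/N\ge1-t(b+p)=\Delta .$$

Let

$$P_M=(N_1/N-\eta,\ N_2/N,\ t'N_3/N,\ \eta)=P+O(1/M).$$

If $J=1$, the true density $f$ spreads mass $P_M(\tau)$ uniformly over the occupied bins of type $\tau$. If $J=2$, it uses $P_M(5-\tau)$. In both cases $V(f,f^{(J)})=\eta$. It suffices to bound the error averaged over this construction.

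*What the sample reveals.* Let $T$ be the sequence of types of the observations. Given $J$ and $T$, the probability that some two observations share a slot is at most $n^2/M$. At this cost in total variation, we condition on distinct slots, keeping the law of $(J,T)$ unchanged.

By symmetry, the observed slots now form a uniformly random sequence of distinct slots, and the observations are independent and uniform within them. The values of the densities throughout these slots are determined by the observations and $T$. All this information can thus be generated from $T$ without knowing $J$. Any decision based on it and on independent randomness has error at least

$$B_n-nV(P_M,P)=B_n-O(n/M).\tag{8}$$

*Further evaluations.* Run an integration-free test, but answer zero to every query in an unobserved slot. This run obeys (8). Its queries are independent of the occupied bins of the unobserved slots, so it hits one of them with probability at most $q2^{-m}$. If it hits none, it agrees with the true run. The true error is therefore at least

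$$B_n-O(n^2/M)-q2^{-m}.$$

Letting $M,m\to\infty$ proves Theorem 2.

*Circuits.* The Goldreich–Levin theorem [11] states that if $F$ is one-way and $x,r$ are uniform, then $\langle x,r\rangle\bmod2$ is computationally indistinguishable from a fair bit, given $(F(x),r)$. Apply it to two independent inputs of an injective $F$. We obtain a polynomial-time injection $\pi$ on $\{0,1\}^m$ and a polynomial-time map $h:\{0,1\}^m\to\mathbb Z_4$ with the following property. Polynomial-size circuits have negligible advantage in distinguishing $(\pi(x),h(x))$ from $(\pi(x),U)$, where $x$ and $U$ are independent and uniform.

Take $M$ to be the least power of two above $mn^2$, and publish

$$Y_i=\big(\pi(x_i),\ h(x_i)+\tau_i\bmod4\big),\qquad i=1,\dots,S.$$

On bin $x$ of slot $i$, the circuits compare $\pi(x)$ with the first entry of $Y_i$. If these differ, they output zero. Otherwise $x=x_i$, so they recover $\tau_i$ and output the height prescribed by the table. They have polynomial size and depend on $J$ only through the $Y_i$.

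Fix $J$, all types and the sample. In the unobserved slots, replace the second entries of the $Y_i$, one at a time, by independent uniform elements of $\mathbb Z_4$. Each replacement changes the error probability negligibly, uniformly in what was fixed. Otherwise the test would give a distinguisher for $h$, once the types, the other $Y_i$ and the bits of the sample that it reads are built into its circuit. There are only polynomially many replacements, and after the last one (8) applies. Since $n^2/M\to0$, Theorem 3 follows. □

## 2 Discussion

METHODOLOGY. Deriving a test from a pair of maximal affinity is an idea of Le Cam and Birgé; see [10] for a general treatment. Here it is applied to the possible laws of the likelihood ratio. The two members of the pair come from different nominal densities, and an integral is what would tell them apart. The birthday argument is standard, and is used for density selection in [3]. Cryptographic gaps between statistical and efficient learning go back to [6], and appear for robust classification in [7].

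COMPUTATION. The constants require one scalar concave maximization. An index that beats all others wins a knockout tournament, so the test needs $O(nk)$ evaluations and arithmetic operations. Some complexity assumption is unavoidable in Theorem 3: if $\mathrm P=\mathrm{NP}$, approximate counting [13] supplies the integrals of [9] in polynomial time. The lower bounds concern the worst case, and say nothing against families whose integrals are easy.

EARLIER TESTS DO NOT REACH THE THRESHOLD. The statistic of [14] and one of those in [2] sum, respectively,

$$\frac{1-R}{1+R}\quad\text{and}\quad\frac{1-\sqrt R}{1+\sqrt R},\qquad R=f^{(2)}/f^{(1)},$$

with a positive sum favoring $H_1$. Let $\eta=\gamma\Delta^2$, let $\Delta\to0$, and choose $p$ with $a(p)=\eta$. Then

$$1-t=2\Delta+O(\Delta^2),\qquad b-c=(1-\gamma/2)\Delta+O(\Delta^2).$$

Under $H_1$, the law of $R$ can be arbitrarily close to the law $P$ on $\{0,t,1/t,\infty\}$. The two means are then $(1-3\gamma/2)\Delta^2$ and $(1/2-5\gamma/4)\Delta^2$, up to $O(\Delta^3)$. So these tests fail for $\gamma>2/3$ and $\gamma>2/5$, respectively. Theorem 1 covers every $\gamma<1$ when $\Delta$ is small.

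UNKNOWN SEPARATION. The threshold can also be reached by a closed-form test that uses $\eta$ alone. Put

$$t=\frac{1-2\eta}{1+2\sqrt{\eta(1-\eta)}},\qquad\kappa=\frac2{1+2t-t^2},\qquad\psi(R)=(1-\kappa R)_+-(1-\kappa/R)_+ .$$

From $\kappa\ge1$ and $1/R+t^2R\ge2t$ we get

$$\psi(R)\ge1-\kappa t^2R-\kappa(1-t^2)\min(R,1).$$

Also $\varphi(\eta)=(1-t)/(1+t^2)$ and $2\eta=(1-t)^2/(1+t^2)$. Hence, for $R=f^{(i)}/f^{(j)}$,

$$\int\psi(R)f^{(j)}\ge1-\kappa+\kappa(1-t^2)\Delta=2\eta+\kappa(1-t^2)\epsilon .$$

Since $|\psi|\le1$, distortion lowers this mean by at most $2\eta$. Let $j$ beat $i$ when $\sum_\ell\psi(R(X_\ell))>0$. For $\epsilon>0$, Hoeffding's inequality bounds the error by $(k-1)\exp(-n\kappa^2(1-t^2)^2\epsilon^2/2)$.

SIMULATION. Suppose that $\Delta\le\min(\varphi(\eta),1/2)$, and that an integration-free test may also draw $r$ points from each nominal density. Reduce $\eta$ so that (7) holds, which implies $\eta\le\Delta^2$. In the proof of Theorem 2, treat the draws as extra observations.

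As $M\to\infty$, the type of a draw from $f^{(1)}$ has law $(a,b,c,0)$ if $J=1$ and $(0,p,1-p,0)$ if $J=2$. Their affinity is $\sqrt{(1-\eta)(1-2\eta)}$, and the same holds for $f^{(2)}$. A Bayes error is at least a quarter of the squared affinity, so for every $n$,

$$\sup\mathbb P\{\text{error}\}\ge\tfrac14(1-3\Delta^2)^{2r}.$$

A small error thus requires of the order of $\Delta^{-2}$ draws, however large the sample. For $k=2$ and $\Delta\ge3\eta$, that order already suffices to compute the integrals of [9] by Monte Carlo.

LARGER SAMPLES. In Theorem 3 the descriptions are longer than the sample. A stronger assumption removes this restriction.

A *bilinear group* consists of groups $G_1,G_2$ of the same prime order and a nondegenerate pairing on $G_1\times G_2$. We require unique, efficiently recognizable encodings and efficient operations. The SXDH assumption is that, in each of $G_1$ and $G_2$, polynomial-size circuits have negligible advantage in distinguishing $(g^x,g^y,g^{xy})$ from a uniform triple, where $g$ is a generator and $x,y$ are uniform. We assume that for each $t\in(0,1)$ it holds for two sequences of bilinear groups, with descriptions of size polynomial in $m$, whose orders satisfy $u,v\ge2^m$ and $u/v\to t$.

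**Theorem 4** *Under this assumption, if $\Delta<\varphi(\eta)$, the conclusion of Theorem 3 holds with a single polynomial $s$ for all polynomially bounded $n$.*

**Proof.** We first construct a recognizable set whose size is hidden even from someone who sees uniform samples of it. The argument is a familiar one in pairing-based cryptography; compare [4]. Write $[x]$ for the vector of group elements with exponents $x$. Publish $[\sigma],[\sigma']\in G_2^3$, and let

$$Z=\{[x]\in G_1^3:\langle x,\sigma\rangle=\langle x,\sigma'\rangle=0\}.$$

The pairing decides membership. In the *large* mode, $\sigma$ is uniform and nonzero and $\sigma'$ is a uniform multiple of it, so $|Z|=u^2$. In the *small* mode, they form a uniform linearly independent pair, so $|Z|=u$.

Consider an intermediate experiment that uses the large mode but draws its samples from a random line $L\subset\sigma^\perp$ through the origin. For fixed $\sigma$, telling this from the large mode means telling uniform points on a random line in $G_1^2$ from uniform points of $G_1^2$. The assumption in $G_1$, applied to one sample at a time, excludes this. For fixed $L$, telling it from the small mode means telling a dependent pair in the plane $L^\perp$ from an independent pair. The assumption in $G_2$ excludes this too. Degenerate cases have negligible probability. So the two modes are indistinguishable from polynomially many samples.

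Choose $\eta_0<\eta$ with $\varphi(\eta_0)>\Delta$, and take the $t$ that corresponds to (7) for $\eta_0$. From six independent sets as above, taking products and adding labels, form disjoint sets $Z_1,\dots,Z_4$ of sizes

$$u^2,\qquad u^2v,\qquad uv^2,\qquad u$$

when $J=1$. When $J=2$, switch all six modes, which reverses this list.

Identify each encoding with a unit bin, and put $t'=u/v$. On the four sets, give $(f^{(1)},f^{(2)})$ the heights

$$\frac{a'}{u^2}(1,0),\qquad\frac{b'}{u^2v}(1,t'),\qquad\frac{b'}{u^2v}(t',1),\qquad\frac{a'}{u^2}(0,1),$$

where $a'+2b'=1$ and $(t'+1/t')b'+a'/u=1$. These equations normalize both densities for both values of $J$. As $m\to\infty$, we have $a'\to2\eta_0$, and the distance between the densities is $1-(1+t')b'\to\varphi(\eta_0)$.

Let $f$ be uniform on each $Z_\tau$, with masses $(a'/2,b',b',a'/2)$. For large $m$, condition (1) holds and $V(f,f^{(J)})=a'/2<\eta$. The circuits do not depend on $n$. Switching the six modes one at a time shows that the inputs of the test for $J=1$ and $J=2$ are indistinguishable. Its average error is therefore $1/2-o(1)$. □

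TESTS BASED ON DENSITY ESTIMATES. The obstacle in Theorem 2 is uniformity. Let $f_n$ be a universally $L_1$-consistent kernel estimate [8] built from half of the sample, and average $(1-f^{(j)}/f_n)_+$ over the other half. The conditional mean of this average is within $V(f_n,f)$ of $V(f_n,f^{(j)})$, and hence within $2V(f_n,f)$ of $V(f,f^{(j)})$. Choosing the index with the smallest average is thus an integration-free test, and it is consistent whenever $f$ has a unique nearest nominal density. In the range $2\eta<\Delta\le\varphi(\eta)$, the integrals are needed only to bound the sample size independently of the densities.
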